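# Label Reduction for Mutual Information Loss: The Distortion–Dimension Trade-off and Its KL Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information loss measures how much information about a label is lost when two feature values are merged. We ask how many labels are needed to reproduce all pairwise losses of a dataset, up to a common scale and a factor $D$. When the feature values are equally frequent, the loss is a Jensen-Shannon divergence, and logarithmically many labels are known to suffice. First, we show that for general datasets with $M$ samples the answer is $M^{\Theta(1/D)}$, for every $1\le D\le \ln M/(\ln\ln M)^2$. Thus no constant distortion allows a Johnson-Lindenstrauss lemma, yet any fixed power of $M$ is attainable at constant distortion. Next, we study the Kullback-Leibler divergence, which is the limit of the loss for very unequal frequencies. For polynomially separated distributions with likelihood ratios at most $K$, and any fixed $D>1$, the worst-case number of labels is $K^{1/D}$ up to polylogarithmic factors.

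## 1 Introduction

Many learning tasks represent an item by a distribution over labels, such as a word by the topics in which it occurs. The cost of storing and comparing items grows with the number of labels. For Euclidean data, the Johnson-Lindenstrauss (JL) lemma [9] removes this dependence by placing any $n$ points in $O(\log n)$ dimensions with small distortion. It is natural to look for a counterpart for information-theoretic distances.

One such distance is the *mutual information loss* (MIL), which drives feature compression and information-theoretic clustering. Chen, Esfandiari, Fu and Mirrokni [7] designed hashing schemes for it and for the closely related generalized Jensen-Shannon (GJS) divergence. Their Kreĭn transform for MIL has length roughly quadratic in the number of labels. This leads to our question: *how many labels does the geometry of mutual information loss actually need?*

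The closest earlier result is due to Abdullah et al. [1]. They map $n$ distributions to a simplex of dimension $O(\epsilon^{-2}\log n)$ and preserve the Jensen-Shannon divergence, up to scale, within $1+\epsilon$. Their argument needs the divergence to be a squared Hilbert distance. This fails for MIL, which compares a rare value with a frequent one asymmetrically. One can still apply their method to the Hellinger distance and invoke the two-sided approximation of [7, Theorem 1]. For a dataset with $M$ samples, this gives $O(\log M)$ labels at distortion $O(\log M)$. We know of no earlier reduction for general MIL at smaller distortion.

**Our Contributions.** We first determine the trade-off for MIL up to the constant in the exponent. Theorem 1 states that $M^{\Theta(1/D)}$ labels are necessary and sufficient for distortion $D$, whenever $1\le D\le\ln M/(\ln\ln M)^2$.

Most of the work is in the upper bound. The loss is very sensitive to a label that is present in one distribution and nearly absent from the other. An embedding that controls only Hellinger distances can create such labels and inflate the loss by a factor of $\log M$. We suppress them by averaging the square roots of the probabilities over many smoothing scales, which reduces their mass quadratically in the number of scales.

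Next, we find the exact exponent for the Kullback-Leibler (KL) divergence. Theorem 2 gives $K^{1/D}\operatorname{polylog}M$ labels when likelihood ratios are at most $K$, together with a lower bound of $\Omega(K^{1/D})$. The proof approximates GJS matrices multiplicatively by matrices of small nonnegative rank.

Both upper bounds are existence results. We make no claim about the time needed to compute the embeddings.

### 1.1 Other Related Work

Kyng et al. [11] reduced the dimension for the Hellinger distance on a central region of the simplex. Bhattacharya et al. [3] showed that the KL divergence does not embed in metric spaces with bounded distortion. This does not decide our question, since our target carries the same asymmetric divergence. Bruno [5] studied the different problem of approximating a single distribution by a shorter one.

In $\ell_1$, distortion $D$ can require $n^{\Omega(1/D^2)}$ dimensions [4, 15]. A recent preprint [13] obtains $n^{o(1)}$ dimensions in $L_p$ for $1<p<\infty$. For embeddings of general metrics into normed spaces, Matoušek [12] proved a trade-off of the same shape as ours.

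We borrow several ideas. The lower bounds count sign patterns, as in [2, 12]. Gottlieb and Krauthgamer [8] build single-scale embeddings from a bounded transform, a net and Kirszbraun's theorem, and we follow that outline. Our sampling step is a max-stable sketch [17]. Our tail energies are a quadratic variant of the $E_\gamma$ divergences [16]. The choice of scales in Section 4 uses a one-dimensional well-separated pair decomposition [6].

## 2 Preliminaries

Throughout, $M$ exceeds a sufficiently large absolute constant, and $\Lambda=\lceil\ln M\rceil$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Norms are Euclidean. Square roots, squares and positive parts of vectors are taken coordinatewise. All label sets are finite.

### 2.1 Mutual Information Loss and Generalized Jensen-Shannon Divergence

For $\lambda\in(0,1/2]$ and $p,q\ge0$, let
$$\varphi_\lambda(p,q)=\frac1\lambda\Big[\lambda p\ln p+(1-\lambda)q\ln q-\big(\lambda p+(1-\lambda)q\big)\ln\big(\lambda p+(1-\lambda)q\big)\Big],$$
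and let $\varphi_0(p,q)=p\ln(p/q)-p+q$. For nonnegative vectors, put $J_\lambda(P,Q)=\sum_i\varphi_\lambda(P(i),Q(i))$. On distributions, $\lambda J_\lambda$ is the GJS divergence with parameter $\lambda$, and $J_0$ is the KL divergence. Each $\varphi_\lambda$ is homogeneous of degree one, and Taylor's formula gives
$$\varphi_\lambda(z,1)=\int_1^z\frac{z-s}{s}\,w_\lambda(s)\,ds,\qquad w_\lambda(s)=\frac{1-\lambda}{\lambda s+1-\lambda}.\tag{1}$$

Consider a joint distribution $p(X,C)$ of a feature and a label, and let $P_x$ be the law of $C$ given $X=x$. The loss $\operatorname{mil}(x,y)$ is the decrease of $I(X;C)$ caused by merging $x$ and $y$. If $p(x)\le p(y)$, then
$$\operatorname{mil}(x,y)=p(x)\,J_\lambda(P_x,P_y),\qquad\lambda=\frac{p(x)}{p(x)+p(y)}.\tag{2}$$

### 2.2 Label Reduction

Numbers $(a'_e)$ reproduce $(a_e)$ with *distortion* $D$ if there is $s>0$ such that $sa_e\le a'_e\le Dsa_e$ for all $e$.

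**Definition 1.** A *relabeling* of $p(X,C)$ is a joint distribution $p'(X,C')$ with the same marginal on $X$. Let $d(M,D)$ be the least $d$ such that every empirical distribution of at most $M$ samples has a relabeling with at most $d$ labels that reproduces all values $\operatorname{mil}(x,y)$ with distortion $D$.

It suffices to construct unnormalized vectors $V_x\in\mathbb R_+^d$. Indeed, the distributions $P'_x=(\gamma V_x,\,1-\gamma\sum_iV_x(i))$ satisfy
$$J_\lambda(P'_x,P'_y)=\gamma J_\lambda(V_x,V_y)+o(\gamma)\qquad(\gamma\to0).$$
This *padding* adds one label and changes the distortion by a factor arbitrarily close to one.

### 2.3 Tail Energies and Tensor Powers

For nonnegative vectors $u,v$, the *depth* of coordinate $i$ is $\ln(u_i/v_i)$. Coordinates where both vanish are ignored. For real $t\ge0$ and an integer $L\ge1$, define
$$E_t(u,v)=\|(u-e^tv)_+\|^2,\qquad\Psi_L(u,v)=\|u-v\|^2+\sum_{t=1}^LE_t(u,v).$$
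The following properties are immediate.

- **(E1)** $E_t$ is nonincreasing in $t$, and $E_0\le\|u-v\|^2$. Hence $\sum_{t=0}^LE_{t/2}\le2\Psi_L$.
- **(E2)** $\sqrt{E_t}$ is convex in $(u,v)$. It changes by at most $\|u-u'\|+e^t\|v-v'\|$ when $(u,v)$ is replaced by $(u',v')$.

The first lemma identifies what the Hellinger approximation leaves out.

**Lemma 1** (Proof in Appendix A). *For every integer $L\ge1$,*
$$\Psi_L(u,v)\asymp\sum_i(u_i-v_i)^2\big(1+\min\{L,\ln_+(u_i/v_i)\}\big).$$
*If $\lambda\in(0,1/2]$ and $L=\lceil\ln(1/\lambda)\rceil$, then $J_\lambda(u^2,v^2)\asymp\Psi_L(u,v)$.*

The second shows that tensor powers magnify small divergences almost linearly, uniformly in $\lambda$.

**Lemma 2** (Proof in Appendix B). *Let $P,Q$ be distributions and $\delta=\|\sqrt P-\sqrt Q\|$. For $\lambda\in(0,1/2]$ and every integer $k\ge1$,*
$$\big(1-\delta\sqrt{k-1}\big)J_\lambda(P,Q)\le\frac1kJ_\lambda(P^{\otimes k},Q^{\otimes k})\le J_\lambda(P,Q).$$

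We also use two classical results.

- *Kirszbraun's theorem* [10]. A Lipschitz map from a subset of $\mathbb R^N$ to $\mathbb R^d$ extends to $\mathbb R^N$ with the same Lipschitz constant.
- *The sign-pattern bound* [18, 14]. Any $m$ real polynomials of degree at most two in $\nu$ variables realize at most $(C(1+m/\nu))^\nu$ patterns in $\{-,0,+\}^m$, where $C$ is absolute.

## 3 Label Reduction for Mutual Information Loss

**Theorem 1** (Proof in Appendix F). *There are absolute constants $c,C>0$ such that, for all $1\le D\le\ln M/(\ln\ln M)^2$,*
$$M^{c/D}\le d(M,D)\le M^{C/D}.$$

For the lower bound, we encode an arbitrary binary matrix in the losses between rare and frequent values. For the upper bound, we treat one window of Hellinger distances at a time, and then move the window with Lemma 2.

### 3.1 Sampling and Smoothing

We begin with a reduction that has additive error. Write $[z]_\theta=z$ if $z\ge\theta$, and $[z]_\theta=0$ otherwise.

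**Lemma 3** (Proof in Appendix C). *Let $(V_x)$ be at most $M$ distributions, let $\theta,\eta\in(0,1)$, and let $B\ge1$. Consider at most $M$ measurable tests $\kappa$ with $0\le\kappa(a,b)\le B\min\{1,\max(a,b)\}^2$. There are $d\lesssim B^3\eta^{-3}\theta^{-1}\Lambda$, a number $T\in(0,d]$, and vectors $\xi_x\in(\{0\}\cup[\theta,4Md])^d$ such that, for all $x,y$ and all tests,*
$$\Bigg|\frac1T\sum_{j=1}^d\kappa\big(\xi_x(j),\xi_y(j)\big)-\sum_i\int_0^\infty\kappa\big([V_x(i)/s]_\theta,[V_y(i)/s]_\theta\big)\,ds\Bigg|\le\eta.$$

An additive error can overwhelm very close pairs. The next lemma restores a Lipschitz bound, and its last assertion says that close pairs acquire little mass at large depth.

**Lemma 4** (Proof in Appendix D). *Let $(u_x)$ be at most $M$ unit vectors and let $\sigma\in[e^{-5\Lambda},1]$. Suppose that $h_x\in\mathbb R_+^d$ satisfy $\|h_x-h_y\|\le3\|u_x-u_y\|+\sigma$. Then there are $F_x\in\mathbb R_+^d$ such that, with $\delta=\|u_x-u_y\|$,*
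$$\|F_x-h_x\|\le200\sigma\sqrt\Lambda,\qquad\|F_x-F_y\|\le8\delta,\qquad\|(F_x-2F_y)_+\|\le8\delta^2/\sigma.$$

### 3.2 Embedding a Window of Distances

For distances between $\sigma$ and $\sigma\sqrt\Lambda$, Lemma 4 gives no useful control of depth. We therefore average $\ell$ of its maps, with geometrically spaced values of $\sigma$. Any given pair is in this range for only $O(\ln\Lambda)$ of them. The resulting error in $E_t$ is $O(\delta^2\ln^2\Lambda/\ell^2)$, which is small enough to sum over $t\le\ell$. Depths beyond $\ell$ are not resolved, so we amplify all of them to the maximum.

**Lemma 5** (Proof in Appendix E). *Let $(V_x)$ be at most $M$ distributions, and let $\ell$ be an integer with $\ln^2\Lambda\le\ell\le\Lambda$. There are nonnegative vectors $G_x$ of dimension $e^{O(\ell)}$ with the following properties. For every pair $x,y$ and every integer $1\le L\le\Lambda$, write $\delta=\|\sqrt{V_x}-\sqrt{V_y}\|$ and $\Psi_L=\Psi_L(\sqrt{V_x},\sqrt{V_y})$. Then*

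- *(a) $\Psi_L(G_x,G_y)\lesssim(\Lambda/\ell)\,\Psi_L$;*
- *(b) $\Psi_L(G_x,G_y)\lesssim\delta^2$ if $\delta\le e^{-6\ell}$;*
- *(c) $\Psi_L(G_x,G_y)\gtrsim\Psi_L$ if $\delta\ge e^{-\ell}$.*

## 4 The Exact Exponent for the KL Divergence

By (1) and (2), $\operatorname{mil}(x,y)/p(x)$ tends to the KL divergence as $p(x)/p(y)\to0$. In this limit we can determine the constant in the exponent.

For $2\le K\le M$, call a set of at most $M$ distributions *$(K,M)$-regular* if any two distinct members satisfy $P\le KQ$ coordinatewise and $\|\sqrt P-\sqrt Q\|\ge1/M$.

**Theorem 2** (Proof in Appendix I).

- *(a) Let $D\ge1+1/\ln M$. The KL divergences of all ordered pairs in a $(K,M)$-regular set can be reproduced with distortion $D$ by distributions on $K^{1/D}\Lambda^{O(1)}$ labels.*
- *(b) For every fixed $D>1$ and all sufficiently large $K$, some $(K,K)$-regular set requires $\Omega(K^{1/D})$ labels.*

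### 4.1 Reduction to Nonnegative Rank

The *nonnegative rank* of a matrix $A$ is the least $d$ for which $A(x,y)=\sum_{j=1}^da_j(x)b_j(y)$ with all $a_j,b_j\ge0$. The KL divergence places no cap on depth, and so it can imitate any such matrix with zero diagonal. The probabilities used for this may be extremely small.

**Lemma 6** (Proof in Appendix G). *If $A$ has zero diagonal and nonnegative rank at most $d$, then $A$ is a limit of matrices $(J_0(V_x,V_y))_{x,y}$ with $V_x\in(0,\infty)^d$.*

### 4.2 A Nonnegative Factorization of the GJS Divergence

The discretized Kreĭn transforms of [7] factor the loss with signed features and additive error. Here we need nonnegative features and multiplicative error.

**Lemma 7** (Proof in Appendix H). *Let $(P_x)$ be at most $M$ distributions with $\|\sqrt{P_x}-\sqrt{P_y}\|\ge1/M$ for $x\ne y$, and let $\lambda\in[M^{-2},1/2]$. There is a matrix $A$ of nonnegative rank at most $\lambda^{-1}\Lambda^{O(1)}$ such that, for all $x,y$,*
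$$|A(x,y)-J_\lambda(P_x,P_y)|\lesssim\Lambda^{-2}J_\lambda(P_x,P_y).$$

Theorem 2(a) follows by taking $\lambda$ slightly below $K^{-1/D}$.

## 5 Conclusion

Reproducing the mutual information losses of $M$ samples with distortion $D$ takes $M^{\Theta(1/D)}$ labels. For the KL divergence, the exponent of the likelihood-ratio bound is exactly $1/D$. We leave open the constant in the exponent for MIL, the range of distortions between $\ln M/(\ln\ln M)^2$ and $\ln M$, and the efficient computation of the embeddings.

## Appendix A. Proof of Lemma 1

It suffices to treat one coordinate $(a,b)$, of depth $\zeta=\ln(a/b)$. The term $(a-e^tb)_+^2$ is at most $(a-b)^2$, and it vanishes for $t\ge\zeta$. For $t\le\zeta-1$ it is at least $(1-1/e)^2a^2$. Hence, for every integer $m\ge1$,
$$\sum_{t=1}^m(a-e^tb)_+^2\gtrsim a^2\min\{m,\zeta\}\qquad\text{if }\zeta>2.\tag{3}$$
These observations give the first assertion.

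For the second, homogeneity and continuity let us take $b=1$ and $z=a^2$ in (1). If $z\le4$, then $w_\lambda\asymp1$ on the range of integration, so
$$\varphi_\lambda(z,1)\asymp z\ln z-z+1\asymp(\sqrt z-1)^2.$$
If $z>4$, then
$$\frac z2\int_1^{z/2}\frac{w_\lambda(s)}s\,ds\le\varphi_\lambda(z,1)\le z\int_1^z\frac{w_\lambda(s)}s\,ds.$$
Since $w_\lambda(s)\asymp\min\{1,1/(\lambda s)\}$, both sides are of order $z(1+\min\{L,\ln z\})$. Finally, $z\asymp(\sqrt z-1)^2$ in this range. ∎

## Appendix B. Proof of Lemma 2

Let a bit $Y$ equal $1$ with probability $\mu$. Draw $Z_1,Z_2,\dots$ independently from $P$ if $Y=1$, and from $Q$ otherwise. The function $I(\mu)=I(Y;Z_1)$ is concave, vanishes at $0$ and $1$, and satisfies $I(\lambda)=\lambda J_\lambda(P,Q)$.

Take $\mu=\lambda$, and let $\lambda_j$ be the posterior probability of $Y=1$ after $j$ samples. The chain rule gives
$$\lambda J_\lambda(P^{\otimes k},Q^{\otimes k})=\sum_{j=0}^{k-1}\mathbb E\,I(\lambda_j).$$
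Since $\mathbb E\lambda_j=\lambda$, Jensen's inequality yields the upper bound. Concavity also gives
$$\mathbb E\,I(\lambda_j)\ge I(\lambda)\,\mathbb E\min\Big\{\frac{\lambda_j}\lambda,\frac{1-\lambda_j}{1-\lambda}\Big\}=I(\lambda)\big(1-\mathrm{TV}(P^{\otimes j},Q^{\otimes j})\big).$$
By Cauchy-Schwarz, the squared total variation distance is at most
$$\big\|\sqrt{P^{\otimes j}}-\sqrt{Q^{\otimes j}}\big\|^2=2\big(1-(1-\delta^2/2)^j\big)\le j\delta^2.\tag{4}$$
The lower bound follows. ∎

## Appendix C. Proof of Lemma 3

Put $\beta=\eta\theta/(16B)$. For each label $i$, independently draw a Poisson process of points $(i,s)$, $s>0$, with intensity $\beta\,ds$. Let $\xi_x$ be the maximum of $[V_x(i)/s]_\theta$ over all points. This defines one random coordinate.

Fix $x,y,\kappa$, and denote the sum of integrals in the statement by $I$. Let $m_i=\max\{V_x(i),V_y(i)\}$, so that $\sum_im_i\le2$. Call a point *relevant* if $s\le m_i/\theta$. The expected number of relevant points is at most $2\beta/\theta$. Give each point the weight $\omega(i,s)=B\min\{1,m_i/s\}^2$. Then $I\le\sum_i\int\omega\,ds\le4B$.

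Let $Z=\kappa(\xi_x,\xi_y)$, and let $S$ be the sum of $\kappa([V_x(i)/s]_\theta,[V_y(i)/s]_\theta)$ over all points. Then $\mathbb ES=\beta I$. Both $Z$ and $S$ lie between zero and the total weight of the relevant points, and they agree unless there are at least two such points. By Mecke's formula for Poisson processes,
$$|\mathbb EZ-\beta I|\le4\beta B\cdot\frac{2\beta}\theta=\frac{\beta\eta}2.$$

Take $d$ independent coordinates and put $T=\beta d$. We have $0\le Z\le B$ and $\mathbb EZ^2\le5\beta B^2$. By Bernstein's inequality, the sum of the $d$ copies deviates from its mean by more than $T\eta/2$ with probability at most $2\exp(-\Omega(T\eta^2/B^2))$. For a suitable $d\lesssim B^3\eta^{-3}\theta^{-1}\Lambda$, the union of these events over all pairs and tests has probability at most $1/4$.

Finally, $\Pr[\xi_x>U]\le\beta/U$ for every $U>0$. So the probability that some entry exceeds $4Md$ is at most $1/4$. ∎

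## Appendix D. Proof of Lemma 4

Put $\rho=4\sigma\sqrt\Lambda$. Choose a maximal set $Y$ of indices whose vectors are pairwise at least $4\rho$ apart, and let
$$\mathcal Z=\{z:\ |\langle z,u_y-u_{y'}\rangle|\le\rho\|u_y-u_{y'}\|\text{ for all }y,y'\in Y\}.$$
For distinct $y,y'\in Y$ and any $z,z'\in\mathcal Z$,
$$\|(u_y+z)-(u_{y'}+z')\|\ge\|u_y-u_{y'}\|-2\rho\ge\tfrac12\|u_y-u_{y'}\|\ge\tfrac18\|h_y-h_{y'}\|.$$
Thus the map that equals $h_y$ on $u_y+\mathcal Z$ is well defined and $8$-Lipschitz. Extend it by Kirszbraun's theorem, and compose it with the projection onto the convex hull of $\{h_y:y\in Y\}$. The result $H$ is $8$-Lipschitz on the whole space. It is nonnegative, and its range has diameter at most $7$.

Define $F(v)=\mathbb EH(v+z)$ with $z\sim\mathcal N(0,\sigma^2I)$, and set $F_x=F(u_x)$. The map $F$ is $8$-Lipschitz, which is the second assertion.

We have $\Pr[z\notin\mathcal Z]\le M^2e^{-8\Lambda}\le\sigma$, so $\|F_y-h_y\|\le7\sigma$ for $y\in Y$. Every $u_x$ is within $4\rho$ of some $u_y$ with $y\in Y$. Therefore
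$$\|F_x-h_x\|\le32\rho+7\sigma+(12\rho+\sigma)\le200\sigma\sqrt\Lambda.$$

For the last assertion, let $v=u_x-u_y$. Gaussian integration by parts gives $\partial_v^2F=\sigma^{-2}\mathbb E[\langle z,v\rangle\,\partial_vH(\cdot+z)]$, which has norm at most $8\delta^2/\sigma$. Hence
$$\|F(u_y+v)+F(u_y-v)-2F(u_y)\|\le8\delta^2/\sigma.$$
Since $F(u_y-v)\ge0$, the same bound holds for $\|(F_x-2F_y)_+\|$. ∎

## Appendix E. Proof of Lemma 5

Since $\ell\ge\ln^2\Lambda$ and $M$ is large, $e^\ell$ exceeds any fixed power of $\Lambda$. We abbreviate $E_t=E_t(\sqrt{V_x},\sqrt{V_y})$.

**Step 1: sampling.** Let $f_p(s)=\min\{p/s,1\}$, viewed in $L^2(0,\infty)$. For $p>q$, the range $s\ge p$ contributes exactly $(p-q)^2/p$ to $\|f_p-f_q\|^2$, and the range $s<p$ contributes at most the same amount. Thus
$$(\sqrt p-\sqrt q)^2\le\|f_p-f_q\|^2\le8(\sqrt p-\sqrt q)^2.$$
Moreover, $(f_p-e^tf_q)_+=(f_p-f_{e^tq})_+$. So the squared norm of this function is between $1$ and $8$ times $(\sqrt p-e^{t/2}\sqrt q)_+^2$. Replacing $f_p$ by $[f_p]_\theta$ changes it by $\sqrt{p\theta}$ in norm.

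Write $\bar a=\min\{a,1\}$. Apply Lemma 3 with $B=1$, $\theta=\eta=e^{-16\ell}$, and the tests
$$(\bar a-\bar b)^2,\qquad(\bar a-e^t\bar b)_+^2\ \ (t=0,\dots,\ell),\qquad\mathbf 1[a\ge1,\ b\le e^{-\ell}].$$
The dimension is $e^{O(\ell)}$. Put $\tau=T^{-1/2}$ and $h_x=\tau\bar\xi_x$. The first two kinds of test give
$$\delta-3e^{-8\ell}\le\|h_x-h_y\|\le3\delta+3e^{-8\ell},\tag{5}$$
$$\sqrt{E_{t/2}}-3e^{t-8\ell}\le\sqrt{E_t(h_x,h_y)}\le3\sqrt{E_{t/2}}+3e^{t-8\ell}\qquad(t=0,\dots,\ell).\tag{6}$$

A label with $V_x(i)>e^{2\ell}V_y(i)$ passes the last test for all $s\in[V_x(i)/2,V_x(i)]$. These labels have total $V_x$-mass at least $E_\ell$. Hence
$$\tau^2\,\#\{j:\ h_x(j)=\tau,\ h_y(j)\le\tau e^{-\ell}\}\ge E_\ell/2-e^{-16\ell}.\tag{7}$$

**Step 2: averaging over smoothing scales.** For $i=1,\dots,\ell$, apply Lemma 4 with $u_x=\sqrt{V_x}$ and $\sigma_i=e^{-4\ell-i}$. Its hypothesis holds by (5). Call the resulting vectors $F^i_x$, and put
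$$F_x=\frac1\ell\sum_{i=1}^\ell F^i_x,\qquad r_i=500\sigma_i\sqrt\Lambda.$$
Then $\|F_x-F_y\|\le8\delta$ and $\|F_x-h_x\|\le e^{-3\ell}$. Let $m=\min\{L,\ell\}$. We claim that
$$\sum_{t=1}^mE_t(F_x,F_y)\lesssim\Psi_L.\tag{8}$$

We may assume $\delta>0$. Fix $1\le t\le m$ and write $\alpha_i=\sqrt{E_t(F^i_x,F^i_y)}$. By (E2), $\sqrt{E_t(F_x,F_y)}\le\ell^{-1}\sum_i\alpha_i$. We split the indices into two groups.

First consider those with $r_i\ge\delta$. Lemma 4 gives $\alpha_i\le8\min\{\delta,\delta^2/\sigma_i\}$. Only $O(\ln\Lambda)$ of these indices have $\sigma_i\le\delta$, and the bounds for the others form a geometric series. Hence
$$\sum_{i:\,r_i\ge\delta}\alpha_i\lesssim\delta\ln\Lambda.$$

For an index with $r_i<\delta$, let $s_i=\lfloor\frac12\ln(\delta/r_i)\rfloor\ge0$. Each integer equals $s_i$ for at most two indices. With $t'=\min\{t,s_i\}$, we obtain from (E1), (E2), (6) and Lemma 4 that
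$$\alpha_i\le\sqrt{E_{t'}(F^i_x,F^i_y)}\le3\sqrt{E_{t'/2}}+e^{t'}r_i\le3\sqrt{E_{t'/2}}+\delta e^{-s_i}.$$
Consequently $\alpha_i^2\lesssim E_{t/2}+\mathbf 1[s_i<m]E_{s_i/2}+\delta^2e^{-2s_i}$, and (E1) gives
$$\sum_{i:\,r_i<\delta}\alpha_i^2\lesssim\ell E_{t/2}+\Psi_L.$$

We combine the two groups, applying Cauchy-Schwarz only to the second:
$$E_t(F_x,F_y)\lesssim\frac{\delta^2\ln^2\Lambda}{\ell^2}+E_{t/2}+\frac{\Psi_L}\ell\lesssim E_{t/2}+\frac{\Psi_L}\ell.$$
Summing over $t\le m\le\ell$ proves (8).

**Step 3: amplifying depth.** Let $\Delta=4\Lambda/\ell\ge4$. Define
$$g(z)=\Big(1+\frac1{\Delta z}\Big)^{-\Delta},\quad g(0)=0,\qquad G_x=F_x\oplus\tau g(F_x/\tau),$$
where $g$ acts coordinatewise. The function $g$ is increasing, and
$$e^{-1/z}\le g(z)\le\min\{4z^2,(\Delta z)^\Delta\},\qquad(\ln g)'(z)=\frac\Delta{z(1+\Delta z)}\le\min\Big\{\frac\Delta z,\frac1{z^2}\Big\}.\tag{9}$$
In particular, $g'\le4$.

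Consider a coordinate $(a,b)$ of $(F_x/\tau,F_y/\tau)$, with depth $\zeta$. If $\zeta\le0$, then $(g(a),g(b))$ also has nonpositive depth. If $0<\zeta\le2$, then (9) gives
$$(g(a)-g(b))^2\ln\frac{g(a)}{g(b)}\le4(a-b)\cdot4a^2\cdot\frac{a-b}{ab}\lesssim(a-b)^2.$$
If $\zeta>2$, both $(a,b)$ and $(g(a),g(b))$ have depth at most $\Delta\zeta$. In this case $\min\{L,\Delta\zeta\}\le\Delta\min\{m,\zeta\}$, because $L\le\Delta\ell$. By Lemma 1 and (3), the three cases give
$$\Psi_L(G_x,G_y)\lesssim\delta^2+\Delta\sum_{t=1}^mE_t(F_x,F_y).\tag{10}$$

Together with (8), this proves (a). If $\delta\le e^{-6\ell}$, then Lemma 4 and (E2) give $E_1(F_x,F_y)\le64\delta^4e^{10\ell}\le64e^{-2\ell}\delta^2$. Since $\Delta m\le4\Lambda$, (10) proves (b).

**Step 4: the lower bound.** Let $\delta\ge e^{-\ell}$. By (5), $\|F_x-F_y\|\ge\delta/2$. By (6), (E1) and (E2), $\sqrt{E_t(F_x,F_y)}\ge\sqrt{E_t}-3e^{-2\ell}$ for $t=1,\dots,\ell$. Therefore
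$$\Psi_L(G_x,G_y)\ge\Psi_m(F_x,F_y)\ge\tfrac14\Psi_m-9\ell e^{-4\ell}\gtrsim\Psi_m.\tag{11}$$
This proves (c) when $L\le\ell$.

Suppose that $L>\ell$, so that $\Psi_L\le\Psi_\ell+LE_\ell$. From the coordinates counted in (7), discard those where $F$ and $h$ differ by more than $\tau e^{-\ell}$ at $x$ or at $y$. At most $2e^{-4\ell}/\tau^2$ are discarded. Each remaining coordinate has $a\ge1/2$ and $b\le2e^{-\ell}$, so (9) gives
$$g(a)\ge e^{-2},\qquad g(b)\le(2\Delta e^{-\ell})^\Delta\le e^{-\Delta\ell/2}=e^{-2\Lambda}.$$
By Lemma 1, each contributes $\Omega(L\tau^2)$ to $\Psi_L(G_x,G_y)$. Hence
$$LE_\ell\lesssim\Psi_L(G_x,G_y)+\Lambda e^{-4\ell}\le\Psi_L(G_x,G_y)+\delta^2.$$
Combining this with (11) proves (c). ∎

## Appendix F. Proof of Theorem 1

**Upper bound.** We embed the set of distinct conditional distributions, so zero losses remain zero. Their entries are fractions with denominators at most $M$. Thus any two of them satisfy $\delta=\|\sqrt{P_x}-\sqrt{P_y}\|\ge1/(2M^2)$.

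Fix $\ell$ as in Lemma 5, and let $\Gamma=\lceil e^\ell\rceil$. Let $k$ range over the powers $1,\Gamma,\Gamma^2,\dots$ that are at most $2M^4$. There are $O(\Lambda/\ell)$ of them. Apply Lemma 5 to $(P_x^{\otimes k})$ to obtain vectors $G^k_x$, and put
$$U_x=\bigoplus_kk^{-1/2}G^k_x.$$
The dimension is $e^{O(\ell)}$.

Fix a pair and its weight $\lambda$ from (2). Since $\lambda\ge1/M$, we have $L=\lceil\ln(1/\lambda)\rceil\le\Lambda$. Write $J=J_\lambda(P_x,P_y)$, and note that $J\gtrsim\delta^2$. The contributions $\Psi_L(G^k_x,G^k_y)/k$ to $\Psi_L(U_x,U_y)$ fall into three ranges.

- If $k\delta^2\le e^{-12\ell}$, then (4) and Lemma 5(b) bound each contribution by $O(\delta^2)$.
- If $e^{-12\ell}<k\delta^2\le e^\ell$, then Lemmas 1, 2 and 5(a) bound each by $O(J\Lambda/\ell)$. There are at most $14$ such $k$.
- If $k\delta^2>e^\ell$, we use Lemma 5(a) and the fact that $\Psi_L\lesssim\Lambda$ on unit vectors. These contributions sum to $O(\Lambda^2e^{-\ell}\delta^2)=O(\delta^2)$.

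So $\Psi_L(U_x,U_y)\lesssim J\Lambda/\ell$.

Conversely, take the largest power $k$ of $\Gamma$ with $(k-1)\delta^2\le1/4$. It satisfies $k\le2M^4$ and $k\delta^2\ge1/(4\Gamma)$. By the identity in (4), the square roots of the $k$-th tensor powers are at distance at least $e^{-\ell}$. Lemmas 1, 2 and 5(c) now give $\Psi_L(U_x,U_y)\gtrsim J$.

By Lemma 1 and (2), padding the vectors $U_x^2$ yields a relabeling with $e^{O(\ell)}$ labels and distortion at most $C_0\Lambda/\ell$, for an absolute constant $C_0\ge2$. If $D\ge C_0$, take $\ell=\lceil C_0\Lambda/D\rceil$, which lies in $[\ln^2\Lambda,\Lambda]$. If $D<C_0$, the dataset itself uses at most $M\le M^{C_0/D}$ labels.

**Lower bound.** Let $N=\lfloor M^{c_0/D}\rfloor$ for a small absolute constant $c_0\le1/4$. Let $W\in[\sqrt M/2,\sqrt M]$ be a multiple of $N$. For each matrix $Z\in\{0,1\}^{N\times N}$, form the following dataset.

- The value $x_i$ occurs once, with label $i$.
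- The value $y_j$ occurs $W$ times. Of these, $Z_{ij}W/N$ have label $i$ for each $i=1,\dots,N$, and the rest have label $0$.

There are $N(W+1)\le M$ samples. All pairs $(x_i,y_j)$ have the same $p(x_i)$ and the same $\lambda=1/(W+1)$. Let $L=\lceil\ln(1/\lambda)\rceil$. By Lemma 1, $J_\lambda(P_{x_i},P_{y_j})$ is $O(\ln N)$ when $Z_{ij}=1$, and $\Omega(\ln M)$ when $Z_{ij}=0$. The ratio of these bounds is $\Omega(D/c_0)$.

Suppose that each of these datasets has a relabeling with $d\le N$ labels and distortion $D$. Take square roots of the new conditional distributions and rescale them. If $c_0$ is small enough, Lemma 1 then gives vectors $u_i,v_j\in\mathbb R_+^d$ with
$$Z_{ij}=1\iff\Psi_L(u_i,v_j)<1.$$

These vectors comprise $2Nd$ real variables. Once the signs of the $N^2dL$ linear forms $u_i(c)-e^tv_j(c)$ are fixed, each $\Psi_L(u_i,v_j)$ is a quadratic polynomial. Two applications of the sign-pattern bound show that at most $M^{O(Nd)}$ matrices arise in this way. All $2^{N^2}$ matrices must arise, so $d\gtrsim N/\ln M$. Since $\ln M/D\ge(\ln\ln M)^2$, we conclude that $d(M,D)\ge M^{c_0/(2D)}$. ∎

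## Appendix G. Proof of Lemma 6

Write $A(x,y)=\sum_ja_j(x)b_j(y)$. The zero diagonal forces $a_j(x)b_j(x)=0$ for all $j$ and $x$. For $T>0$, let
$$V^T_x(j)=\big(a_j(x)+1/T\big)e^{-Tb_j(x)}.$$
As $T\to\infty$, we have $V^T_x(j)\to a_j(x)$ and $T^{-1}\ln(V^T_x(j)/V^T_y(j))\to b_j(y)-b_j(x)$. Therefore
$$J_0(V^T_x/T,\,V^T_y/T)\to\sum_ja_j(x)\big(b_j(y)-b_j(x)\big)=A(x,y).\qquad∎$$

## Appendix H. Proof of Lemma 7

Put $\epsilon=\Lambda^{-2}$ and $\eta=\Lambda^{-12}$. Nonnegative rank is subadditive, and it is submultiplicative under entrywise products. A nonnegative matrix with at most $r$ distinct rows has nonnegative rank at most $r$.

**Step 1: additive error.** Let $(V_x)$ be any family of at most $M$ distributions. We show that $(J_\lambda(V_x,V_y))$ is entrywise within $O(\eta)$ of a matrix of nonnegative rank $\lambda^{-1}\Lambda^{O(1)}$.

Write $\varphi_\lambda(p,q)=\max\{p,q\}\,\chi(\ln(p/q))$, so that $\chi\ge0$ and $\chi(0)=0$. Let $z=e^{-|\zeta|}$. Differentiation gives $|\chi'(\zeta)|\le(z/\lambda)\ln(1+\lambda/z)$ for $\zeta>0$, and $|\chi'(\zeta)|\le z\ln(1/z)$ for $\zeta<0$. In both cases,
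$$|\chi'(\zeta)|\le\min\{1,\ \lambda^{-1/2}e^{-|\zeta|/2}\}.$$
In particular, $\chi\le B:=\ln(1/\lambda)+2\lesssim\Lambda$. Let $\theta=\lambda\eta^2$, and let $\tilde\chi$ be $\chi$ with its argument clipped to $[\ln\theta,-\ln\theta]$. Then $|\chi-\tilde\chi|\le2\eta$.

Apply Lemma 3 to the two tests
$$\kappa_0(a,b)=\mathbf 1[\max\{a,b\}\ge1],\qquad\kappa(a,b)=\kappa_0(a,b)\,\tilde\chi(\ln(a/b)).$$
Neither changes when an argument below $\theta$ is replaced by zero. The sum of integrals for $\kappa$ is therefore
$$\sum_i\max\{V_x(i),V_y(i)\}\,\tilde\chi\big(\ln(V_x(i)/V_y(i))\big),$$
which is within $4\eta$ of $J_\lambda(V_x,V_y)$. The test $\kappa_0$ shows that at most $3T$ coordinates contribute for any pair.

Round each nonzero $\xi_x(j)$ down to an integer power of $e^\eta$. This preserves $\kappa_0$, and it changes $T^{-1}\sum_j\kappa$ by at most $3\eta$. After rounding, each matrix $(\kappa(\xi_x(j),\xi_y(j)))_{x,y}$ has $O(\Lambda/\eta)$ distinct rows. There are $\lambda^{-1}\Lambda^{O(1)}$ such matrices, which proves the claim.

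**Step 2: selecting a scale.** For real $z$ and an integer $j$, let $n_j(z)=\lflo 2^jz\rfloor$. Two distinct reals $z,z'$ have a unique *true level* $j$, defined by
$$|n_j(z)-n_j(z')|\ge2,\qquad|n_{j-1}(z)-n_{j-1}(z')|\le1.\tag{12}$$
At this level, $2^{-j}<|z-z'|<4\cdot2^{-j}$.

Let $R=\Lambda^7$. Define $S_j(z,z')$ as the indicator of (12) with the first distance measured cyclically modulo $2R$ and the second modulo $R$. It depends only on $n_j(z)$ and $n_j(z')$ modulo $2R$, so its nonnegative rank is at most $2R$. It vanishes when $z=z'$, and it equals one at the true level. If it equals one at any other level, then $|n_{j-1}(z)-n_{j-1}(z')|\ge R-1$, and hence
$$2^{-j}\le|z-z'|/R.\tag{13}$$

**Step 3: multiplicative error.** Let $j$ range over the $O(\Lambda)$ integers with $\epsilon/(4M)\le2^{-j}\le2\Lambda$, and put $k_j=\lceil\epsilon^44^j\rceil$. Let $A_j$ be $1/k_j$ times the matrix that Step 1 provides for $(P_x^{\otimes k_j})$. Then
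$$A_j(x,y)=\frac1{k_j}J_\lambda(P_x^{\otimes k_j},P_y^{\otimes k_j})+O(\eta\epsilon^{-4}4^{-j}),\qquad0\le A_j(x,y)\lesssim\Lambda\epsilon^{-4}4^{-j}.\tag{14}$$

Write $\delta=\|\sqrt{P_x}-\sqrt{P_y}\|$. Draw $\Lambda^4$ independent standard Gaussian vectors $\gamma$, and for each put $z_x=\langle\gamma,\sqrt{P_x}\rangle$. By Gaussian tail bounds, a Chernoff bound and a union bound, we can fix them so that the following hold for every pair:

- all projections satisfy $|z_x-z_y|\le\Lambda\delta$;
- all but a $2\epsilon$ fraction satisfy $|z_x-z_y|\ge\epsilon\delta$.

Define $A(x,y)$ as the average over the projections of $\sum_jS_j(z_x,z_y)A_j(x,y)$. This matrix has zero diagonal and nonnegative rank $\lambda^{-1}\Lambda^{O(1)}$.

Fix $x\ne y$ and a projection, and write $J=J_\lambda(P_x,P_y)\gtrsim\delta^2$. By (13) and (14), the levels other than the true one contribute $O(\Lambda^3\epsilon^{-4}\delta^2/R^2)=O(\epsilon\delta^2)$ in total. At the true level, the additive error in (14) is $O(\eta\epsilon^{-4}\Lambda^2\delta^2)=O(\epsilon\delta^2)$. By Lemma 2, the sum over $j$ is therefore at most $(1+O(\epsilon))J$.

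If $|z_x-z_y|\ge\epsilon\delta$, the true level lies in our range, and $(k_j-1)\delta^2\le\epsilon^44^j\delta^2\le16\epsilon^2$. By Lemma 2, the sum is then at least $(1-O(\epsilon))J$. Averaging over the projections completes the proof. ∎

## Appendix I. Proof of Theorem 2

**Part (a).** Set
$$D'=\frac D{1+1/\ln M}\ge1,\qquad z_0=eK^{1/D'},\qquad\epsilon=\Lambda^{-2},\qquad\lambda=\epsilon/z_0.$$
Since $K\le M$, we have $z_0\le e^2K^{1/D}$ and $\lambda\ge M^{-2}$.

In (1), $w_\lambda\le1$ everywhere, and $w_\lambda\ge1-2\epsilon$ on $[0,z_0]$. Hence $\varphi_\lambda\le\varphi_0$, and $\varphi_\lambda(z,1)\ge(1-2\epsilon)\varphi_0(z,1)$ for $z\le z_0$. For $z_0<z\le K$, integrating only up to $z_0$ gives
$$\varphi_\lambda(z,1)\ge(1-2\epsilon)\,z(\ln z_0-1)=(1-2\epsilon)\frac{z\ln K}{D'}\ge\frac{1-2\epsilon}{D'}\,\varphi_0(z,1).$$
So $J_\lambda$ reproduces $J_0$ on the given set with distortion $D'/(1-2\epsilon)$.

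By Lemma 7, a matrix of nonnegative rank $K^{1/D}\Lambda^{O(1)}$ reproduces $J_0$ with distortion $D'(1+O(\Lambda^{-2}))<D$. Its diagonal is zero and its other entries are positive. Lemma 6 and padding now give the required distributions.

**Part (b).** Let $N=\lfloor e^{-7}K^{1/D}\rfloor$ and use the labels $0,\dots,N$. Given $Z\in\{0,1\}^{N\times N}$, define the following distributions for $i,j\in\{1,\dots,N\}$.

- $P_i$ has mass $1-N/K$ on label $i$, and mass $1/K$ on each other label.
- $Q_j(i)=1/(2N)$ if $Z_{ij}=1$, and $Q_j(i)=1/K$ otherwise. The remaining mass is on label $0$.

All probabilities are at least $1/K$, and distinct members differ by at least $1/(4N)$ in some coordinate. The set is therefore $(K,K)$-regular.

For large $K$ we have $(N/K)\ln K\le1$, so $J_0(P_i,Q_j)$ is within $3$ of $\ln(1/Q_j(i))$. Our choice of $N$ gives $D(\ln(2N)+3)<\ln K-3$. Thus any reproduction $P'_i,Q'_j$ with distortion $D$ has a threshold $s$ such that
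$$Z_{ij}=1\iff\big(\langle P'_i,\ln P'_i\rangle-s\big)-\langle P'_i,\ln Q'_j\rangle<0.$$
The logarithms are finite after unused labels are deleted, because finiteness of all the divergences forces a common support.

Suppose that $d$ labels suffice for every $Z$. Regard the terms in parentheses and the entries of $P'_i$ and $\ln Q'_j$ as $N(2d+1)$ free variables. The $N^2$ expressions above are quadratic in them. With $\alpha=N/(2d+1)$, the sign-pattern bound gives $2^\alpha\le C(1+\alpha)$. Hence $\alpha=O(1)$, and $d=\Omega(K^{1/D})$. ∎
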